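# In a polarized society, the number of tallies can replace the number of elections in Harris's bound for a sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that voters turn out independently, that each has a preferred party, and that a given party wins each of $n$ monotone elections with probability at least $q$. By the Harris inequality, it wins them all with probability at least $q^n$. We prove a bound that does not involve $n$. Let the elections be decided by $r$ additive tallies of the turnout, through arbitrary rules under which extra support, even a fraction of a vote, never hurts the party. Then the party sweeps with probability at least $(q/2r)^{Cr}$, where $C$ is an absolute constant. This holds for every electorate size and every staggered schedule, and for $q\le 1/2$ it is optimal up to the value of $C$. For weighted majority elections in a dead heat, with turnout probability $1/2$, the bound improves to $e^{-2r}$.

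The underlying inequality concerns arbitrary families of increasing events determined by $r$ linear statistics of independent random variables. It has a matrix version. In particular, a sum of positive semidefinite $d\times d$ matrices with independent fair signs is positive semidefinite with probability at least $e^{-2d}$, and the constant $2$ is optimal.

**MSC Classification:** 60E15, 60C05, 52A40, 91B12. **JEL Classification:** D72.

**Keywords:** Single-party sweeps, Harris inequality, convex cones, logarithmic Sobolev inequality.

## 1 Introduction

Dubey and Sahi [7] showed that when every voter is loyal to one party, merging polling dates raises each party's chance of winning all the elections. Their theorem gives the direction of the change. They also raise the question of its size, crediting it to Vazirani, and discuss it in an example with two elections.

When there are many elections, their theorem says little about the size. Comparison with completely separate polls gives the bound of Harris [11]: a party that wins each of $n$ elections with probability at least $q$ sweeps with probability at least $q^n$. This tends to zero with $n$, even if all the elections are computed from the same few numbers.

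Here is an example. Voters live around a circular lake, with the two parties equally represented at each location, and everyone votes with probability $1/2$. There are $n$ offices at points on the shore. In the election for the office at angle $\beta$, a voter at angle $\alpha$ has weight $1+\cos(\alpha-\beta)$. With $n$ separate polling dates, a given party wins every office outright with probability at most $2^{-n}$. With a single date, every margin is a linear combination of three tallies, those with weights $1$, $\cos\alpha$ and $\sin\alpha$. One would like to apply the Harris inequality to the tallies, but two of them are not monotone. We shall see that the sweep probability is nevertheless at least $e^{-6}$, for any number of voters and offices.

*We show that, with independent turnout and monotone rules, the probability of a sweep has a lower bound depending only on the number of tallies and on the smallest probability of winning a single election.*

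No large-electorate approximation is involved, and in the most general scenario the rules need not be linear or convex.

### 1.1 Main results

We use the model of [7]. A staggered schedule gives each voter a partition of the elections into polling dates. Call a pair consisting of a voter and one of her dates a *visit*. Voter $h$ makes each of her visits with probability $p_h$, and all visits are independent. Fix a party. For visit $i$, put $x_i=1$ if it goes the party's way, meaning that a supporter turns out or a non-supporter stays home. Otherwise put $x_i=-1$.

In Country A there are two parties, and $p_h=1/2$ for all $h$. Each election gives the voters nonnegative weights, not all zero, and is won by the party with the greater weight among those who vote. Each election is a *dead heat*: the supporters of the two parties have the same total weight. The margin in election $l$ is then $\frac12\sum_i w_{li}x_i$, where $w_{li}$ is the voter's weight if election $l$ is on the ballot at visit $i$, and $0$ otherwise. Let $r$ be the rank of the matrix $(w_{li})$.

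**Theorem A.** *In Country A, each party wins all the elections outright with probability at least $e^{-2r}$.*

Country B also has $p_h=1/2$, but leads and quotas are arbitrary. The party wins election $l$ when $\sum_i w_{li}x_i\ge b_l$, where $(w_{li})$ is a nonnegative matrix of rank $r$ and the $b_l$ are real numbers.

**Theorem B.** *In Country B, a party that wins each election with probability at least $q>0$ sweeps with probability at least*
$$\exp\Big(-r\big(\sqrt{\log(1/q)}+2.4\big)^2\Big).$$

As $q\to0$ this is $q^{(1+o(1))r}$, which matches the case of $r$ independent elections.

Country C has any number of parties and arbitrary probabilities $p_h$. Its elections are decided by a vector of $r\ge1$ *tallies*
$$Y=\sum_i x_iv_i,\qquad v_i\in\mathbb R^r,$$
where the coordinates of the $v_i$ may have either sign. The party wins election $l$ when $Y$ lies in a Borel set $A_l$. We assume only that
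$$A_l+tv_i\subset A_l\qquad\text{for all $l$, all $i$ and all real } t\ge0. \tag{1}$$
This is the monotonicity condition (b) of [7], for deterministic rules, extended to fractions of a vote. Countries A and B are special cases, as one sees by factoring $w_{li}=\langle u_l,v_i\rangle$ with $u_l,v_i\in\mathbb R^r$.

**Theorem C.** *There is an absolute constant $C$ with the following property. In Country C, a party that wins each election with probability at least $q\in(0,1)$ sweeps with probability at least*
$$\max\Big\{\Big(\frac q{2r}\Big)^{Cr},\ 1-8r(1-q)^{1/(Cr)}\Big\}. \tag{2}$$
*For every $r$ and every $q\le1/2$, there are examples in which the sweep probability is less than $(4q/r)^r$.*

Merging two of a voter's dates replaces two vectors $v_i$ by their sum, so a coarser schedule never needs more tallies. In the lake example a single date brings their number down from $n$ to three.

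Theorem C follows from Theorem D, an inequality for arbitrary independent random variables. Theorems A and B follow from the lemmas used to prove it. The same method gives Theorem E, in which the tallies form a $d\times d$ matrix and the bounds depend on $d$ rather than on the $d(d+1)/2$ entries.

### 1.2 Structure of the paper

Section 2 contains Theorems D and E and all the proofs. Sections 3.1 and 3.2 examine the assumptions on turnout and on electoral systems. Section 3.3 describes earlier work and the sources of the method, and Section 3.4 concerns the best constants.

## 2 Proofs

Let $v_1,\dots,v_m\in\mathbb R^r$, let $K$ be the closed convex cone they generate, and put $Vx=\sum_i x_iv_i$. We write $y\succeq y'$ when $y-y'\in K$.

**Definition.** A Borel set $A\subset\mathbb R^r$ is *increasing* if $A+K\subset A$.

**Theorem D.** *Let $\xi_1,\dots,\xi_m$ be independent real random variables, let $Y=V\xi$, and let $0<q<1$. Put $F(y)=\mathbb P(Y\preceq y)$ and $S_q=\{y:F(y)>1-q\}$. Then $S_q$ is contained in every increasing set $A$ with $\mathbb P(Y\in A)\ge q$, and $\mathbb P(Y\in S_q)$ is at least the quantity (2).*

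The proof uses three lemmas. The first two bound the probability that $Y$ dominates the mean of a tilted law. The third finds a tilt whose mean dominates a typical value of $Y$.

Call a law on $\mathbb R$ *simple* if its support is finite and has at least two points. For a product law, $\mathbb E_i$ and $\operatorname{Var}_i$ denote the mean and variance in coordinate $i$, with the other coordinates fixed. We write $D(\cdot\|\cdot)$ for relative entropy. By Jensen's inequality, if $\rho$ is concentrated on a set $E$, then
$$\mu(E)\ge e^{-D(\rho\|\mu)}. \tag{3}$$

**Lemma 1.** *Let $\nu$ be a product of simple laws, with mean $z$. There is a function $f\ge0$, nondecreasing in each coordinate, such that*
$$\mathbb E_\nu f^2=1,\qquad \sum_i\mathbb E_\nu\operatorname{Var}_if\le r,$$
*and $f(x)>0$ only if $V(x-z)$ lies in the relative interior of $K$.*

**Proof.** Pass to the span of $K$, and then take the quotient by the largest subspace contained in $K$. This can only lower $r$. If nothing is left, take $f=1$. Otherwise we may assume that $K$ has interior and contains no line. The same is then true of $K^*=\{u:\langle u,v_i\rangle\ge0\text{ for all }i\}$. Define
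$$\Phi(y)=\int_{K^*}e^{-\langle u,y\rangle}\,du,\qquad \psi=1/\Phi .$$

On the interior of $K$, the function $\Phi$ is finite and smooth. At any other $y$ there is a nonzero $u_0\in K^*$ with $\langle u_0,y\rangle\le0$. Integrating over a half-infinite tube in the direction $u_0$ shows that $\Phi(y)=\infty$. By Fatou's lemma, $\psi$ is therefore continuous, and it is positive exactly on the interior of $K$. It is homogeneous of degree $r$ and nondecreasing in each direction $v_i$.

We claim that $t\mapsto\psi(y+tv_i)$ is convex. We may assume $v_i\neq0$. For $y$ in the interior of $K$, let $U$ have density $e^{-\langle u,y\rangle}/\Phi(y)$ on $K^*$, and put $T=\langle U,v_i\rangle$. Differentiation gives
$$\partial_{v_i}^2\psi(y)=\psi(y)\big(2(\mathbb ET)^2-\mathbb ET^2\big).$$
Now $T\ge0$, and $T$ has a log-concave density because marginals of log-concave densities are log-concave [22]. Every nonnegative variable with a log-concave density satisfies $\mathbb ET^2\le2(\mathbb ET)^2$ [13]. So along any line in the direction $v_i$, either $\psi$ vanishes identically, or it is zero up to some point and convex and nondecreasing afterwards. Since $\psi$ is continuous, the claim follows.

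Put $f(x)=\psi(V(x-z))$. It is positive at the largest point of the support of $\nu$, where every $x_i-z_i$ is positive. Suppose $f(x)>0$, and let $y=V(x-z)$. Convexity gives
$$\mathbb E_if(x)\ge f(x)-(x_i-z_i)\langle\nabla\psi(y),v_i\rangle.$$
Summing over $i$ and using Euler's identity, we obtain
$$\sum_i\big(f(x)-\mathbb E_if(x)\big)\le\langle\nabla\psi(y),y\rangle=rf(x).$$
Multiplying by $f(x)$ and averaging gives $\sum_i\mathbb E_\nu\operatorname{Var}_if\le r\,\mathbb E_\nu f^2$. It remains to normalize $f$. ∎

In the next two lemmas, $\mu$ is a product of simple laws $\mu_i$, each of which gives mass at least $\eta$ to its largest value. We put
$$\kappa=\sqrt{2+\log(1/\eta)}.$$
The *tilt* of $\mu$ by $t_1,\dots,t_m\ge0$ is the product of the laws $\nu_i$ proportional to $e^{t_ix_i}\mu_i$.

**Lemma 2.** *If $\nu$ is a tilt of $\mu$ with mean $z$, then*
$$\mu(Vx\succeq Vz)\ge\exp\Big(-\big(\sqrt{D(\nu\|\mu)}+\kappa\sqrt{2r}\,\big)^2\Big).$$

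**Proof.** Let $\varphi(R)=R\log R-R+1$. We first check that
$$R\log^2R\le\big(2+\max(\log R,0)\big)\varphi(R).$$
For $R\le1$, the function $2\varphi(R)-R\log^2R$ has derivative $-\log^2R$ and vanishes at $1$. For $R=e^a\ge1$, the inequality reads $e^a(a-2)+a+2\ge0$, and the left side is convex on $a\ge0$ with value and derivative zero at $0$. The squared derivative of $s\mapsto\sqrt{\varphi(s^2)}$ equals $R\log^2R/\varphi(R)$ at $R=s^2$. So this function is $\kappa$-Lipschitz on $[0,\eta^{-1/2}]$.

Take $f$ from Lemma 1 for the law $\nu$, and put $\rho=f^2\nu$. Let $\rho_i$ be the conditional law of $x_i$ under $\rho$, given the other coordinates. The densities of $\rho_i$ and $\nu_i$ with respect to $\mu_i$ are nondecreasing, so they are at most $1/\eta$. Relative entropy is the integral of $\varphi$ of the density. Hence the triangle inequality in $L^2(\mu_i)$ gives
$$\sqrt{D(\rho_i\|\mu_i)}\le\sqrt{D(\nu_i\|\mu_i)}+\kappa H_i,$$
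where, with $\mathbb E_i$ and $\operatorname{Var}_i$ taken under $\nu$,
$$H_i^2=\mathbb E_i\Big(\frac f{\sqrt{\mathbb E_if^2}}-1\Big)^2=2\Big(1-\frac{\mathbb E_if}{\sqrt{\mathbb E_if^2}}\Big)\le\frac{2\operatorname{Var}_if}{\mathbb E_if^2}.$$
Under $\rho$, the other coordinates have density $\mathbb E_if^2$ with respect to their law under $\nu$. Therefore $\sum_i\mathbb E_\rho H_i^2\le2r$.

Since $\mu$ is a product law, tensorization of entropy [16, Proposition 5.6] gives $D(\rho\|\mu)\le\sum_i\mathbb E_\rho D(\rho_i\|\mu_i)$. A second use of the triangle inequality yields
$$\sqrt{D(\rho\|\mu)}\le\sqrt{D(\nu\|\mu)}+\kappa\sqrt{2r}.$$
The law $\rho$ is concentrated on $\{Vx\succeq Vz\}$, so (3) completes the proof. ∎

**Lemma 3.** *Let $0<\delta\le1/2$ and $\Lambda=32\log(r/\delta)$. There is a point $y\in\mathbb R^r$ such that*
$$\mu(Vx\preceq y)\ge1-\delta,\qquad \mu(Vx\succeq y)\ge\exp\big(-r(\sqrt\Lambda+\kappa\sqrt2)^2\big).$$

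**Proof.** We may assume that the $v_i$ are nonzero and span $\mathbb R^r$.

*Step 1: choice of the tilt.* Let $g_i(t)$ be the relative entropy, with respect to $\mu_i$, of its tilt by $t$. Note that $g_i(t)=O(t^2)$ near $0$. Fix $\varepsilon>0$ and put
$$G_i(t)=\int_0^t\frac{g_i(s)+\varepsilon s^2}{s}\,ds\ \ge\ \frac{\varepsilon t^2}2 .$$
The function $\sum_iG_i(|Mv_i|)-\Lambda\log|\det M|$ tends to infinity when the matrix $M$ becomes large or approaches a singular matrix. Let $M$ be a minimizer, and set
$$t_i=|Mv_i|,\qquad\theta_i=Mv_i/t_i,\qquad c_i=g_i(t_i)+\varepsilon t_i^2 .$$
Differentiating along $(I+sS)M$ at $s=0$, for every matrix $S$, gives
$$\sum_ic_i\theta_i\theta_i^{\mathsf T}=\Lambda I. \tag{4}$$
Taking traces, $\sum_ic_i=\Lambda r$. In particular $\varepsilon t_i\le\sqrt{\varepsilon\Lambda r}$.

Let $\nu$ be the tilt by the $t_i$, let $z$ be its mean, and put $y_\varepsilon=Vz$. Since $D(\nu\|\mu)\le\Lambda r$, Lemma 2 shows that $y_\varepsilon$ satisfies the second inequality of the lemma. We now show that $y'_\varepsilon=y_\varepsilon+\varepsilon\sum_it_iv_i$ satisfies the first.

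*Step 2: a centered majorant.* The density of $\nu_i$ with respect to $\mu_i$ is $R_i=\exp\big(t_i(x_i-z_i)+g_i(t_i)\big)$. Hence
$$M(y'_\varepsilon-Vx)=\sum_i(c_i-\log R_i)\theta_i. \tag{5}$$
In the rest of the proof, expectations are under $\mu$. Put
$$\chi_i=\log\frac{1+R_i}2,\qquad \zeta_i=\chi_i-\mathbb E\chi_i.$$
Since $(1+R)^2\ge4R$ and $\mathbb E\chi_i\le0$, we have $\log R_i\le2\zeta_i$.

Regard $e^{|\chi|}-1-|\chi|$, with $\chi=\log\frac{1+R}2$, as a function of $R$. It vanishes at $R=1$. Its derivative has the sign of $R-1$, and has absolute value at most $|R-1|/(R+1)\le\frac12|\log R|$. The function is therefore at most $\frac12\varphi(R)$. For $|s|\le1$, comparison of power series now gives
$$e^{s\chi_i}\le1+s\chi_i+\tfrac12s^2\varphi(R_i).$$
As $\mathbb E\varphi(R_i)=g_i(t_i)\le c_i$, it follows that
$$\mathbb Ee^{s\zeta_i}\le e^{s^2c_i/2}\qquad(|s|\le1). \tag{6}$$

Put $W=\sum_i\zeta_i\theta_i$. By (5), it suffices to show that, with probability at least $1-\delta$, we can write $2W=\sum_ic_ia_i\theta_i$ with every $a_i\le1$.

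*Step 3: the representation.* By (4), $2W=\sum_ic_is_i\theta_i$ with $s_i=2\langle W,\theta_i\rangle/\Lambda$. Let $Z=\sum_ic_i(s_i-\frac12)_+\theta_i$. Applying (4) to $Z$, we get
$$2W=\sum_ic_i\Big(\min\big(s_i,\tfrac12\big)+\frac{\langle Z,\theta_i\rangle}\Lambda\Big)\theta_i .$$
This has the required form whenever $|Z|\le\Lambda/2$.

By independence, (4) and (6), every unit vector $\theta$ satisfies $\mathbb Ee^{\langle W,\theta\rangle/4}\le e^{\Lambda/32}$. Using $a_+\le(4/e)e^{a/4}$, we obtain
$$\mathbb E\big(s_i-\tfrac12\big)_+=\frac2\Lambda\,\mathbb E\Big(\langle W,\theta_i\rangle-\frac\Lambda4\Big)_+\le\frac3\Lambda e^{-\Lambda/32}.$$
Hence $\mathbb E|Z|\le3re^{-\Lambda/32}=3\delta$, and $\mu(|Z|>\Lambda/2)\le6\delta/\Lambda\le\delta$.

Finally let $\varepsilon\to0$. The points $y_\varepsilon$ are bounded and $y'_\varepsilon-y_\varepsilon\to0$, so along a subsequence both converge to a point $y$. Since $K$ is closed, both inequalities pass to the limit. ∎

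We can now remove the restriction on the laws.

**Proof of Theorem D.** If $F(y)>1-q$ and $\mathbb P(Y\in A)\ge q$, then $y-K$ meets $A$. If $A$ is increasing, it follows that $y\in A$. This proves the first assertion.

Let $N\ge\max(2r,8)$. Take independent copies $\xi^1,\dots,\xi^N$ of $\xi$, and put $Y^j=V\xi^j$. We claim that
$$\mathbb EF(Y)^{N-1}=\mathbb P\big(Y^1\succeq Y^j\text{ for all }j\big)\ge\tfrac12N^{-100r}. \tag{7}$$

Condition on the multisets $\{\xi_i^1,\dots,\xi_i^N\}$, $i=1,\dots,m$. The values in each multiset are then arranged in uniformly random order, independently for different $i$. Each $\xi^j$ has conditional law $\mu$, the product of the empirical laws, and all atoms of these laws are at least $1/N$. Coordinates that are constant under $\mu$ only translate $Y$, and may be discarded.

Apply Lemma 3 with $\eta=1/N$ and $\delta=1/(2N)$. Then $\Lambda\le64\log N$ and $2\kappa^2\le4\log N$. We obtain a point $y$ such that the events
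$$E_1=\{Y^1\succeq y\},\qquad E_2=\{Y^j\not\preceq y\text{ for some }j\ge2\}$$
have conditional probabilities at least $N^{-100r}$ and at most $1/2$, respectively.

The entries of independent uniformly random arrangements are negatively associated [12]. This means that nondecreasing functions of disjoint sets of entries have nonpositive covariance. The indicator of $E_1$ is nondecreasing in $\xi^1$, and that of $E_2$ is nondecreasing in $\xi^2,\dots,\xi^N$. So $E_1\setminus E_2$ has conditional probability at least $\frac12N^{-100r}$. On this event $Y^1\succeq y\succeq Y^j$ for all $j\ge2$, which proves (7).

Now put $s=2r/q>2$ and $N=\lceil s^{12}\rceil\le s^{13}$. Since $N\ge4096$,
$$q(N-1)\ge rN^{11/12}\ge r(100\log N+2).$$
It follows from (7) that
$$\mathbb P(Y\in S_q)\ge\tfrac12N^{-100r}-(1-q)^{N-1}\ge\tfrac14N^{-100r}\ge s^{-Cr},$$
with $C=1302$. This is the first bound in (2).

For the second bound, define $\delta$ by $(\delta/2r)^{Cr}=2(1-q)$, so that $\delta\le4r(1-q)^{1/(Cr)}$. We may assume $\delta<1$. Apply the first bound to $-\xi$, with $\delta$ in place of $q$. It shows that the set $B=\{y:\mathbb P(Y\succeq y)>1-\delta\}$ satisfies $\mathbb P(Y\in B)\ge2(1-q)$.

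Let $Y'$ be an independent copy of $Y$ conditioned to lie in $B$. Then $\mathbb P(Y\not\succeq Y')\le\delta$. By Markov's inequality, with probability at least $1-2\delta$ we have $\mathbb P(Y'\preceq Y\mid Y)>1/2$. In that case $F(Y)>1-q$. ∎

The three theorems on elections now follow.

**Proof of Theorem C.** By (1), every $A_l$ is increasing. Theorem D shows that the party sweeps whenever $Y\in S_q$, and this gives (2).

For the examples, take a single polling date, $p_h=1/2$, and $r$ regions of equal size. Let the $j$th tally be the sum of the $x_i$ in region $j$, so that $K$ is the positive orthant. For each possible value $y$ of $Y$ with $F(y)\le1-q$, hold an election that the party wins when $Y\not\preceq y$. Each election satisfies (1) and is won with probability at least $q$.

A sweep forces $F(Y)>1-q$, since otherwise the election indexed by $Y$ itself is lost. As the regions grow, $-\log F(Y)$ converges in law to a sum of $r$ independent standard exponential variables. Put $a=-\log(1-q)$, so that $a\le2q\log2$ for $q\le1/2$. Then the limit of $\mathbb P(F(Y)>1-q)$ is at most $a^r/r!\le(ea/r)^r<(4q/r)^r$. ∎

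**Proof of Theorem A.** Write $w_{li}=\langle u_l,v_i\rangle$ with $u_l,v_i\in\mathbb R^r$. Let $\mu$ be the uniform law on $\{-1,1\}^m$, and take $f$ from Lemma 1. The logarithmic Sobolev inequality of Gross [10] states that $D(f^2\mu\|\mu)\le2\sum_i\mathbb E\operatorname{Var}_if$ whenever $\mathbb Ef^2=1$. By (3), $Vx$ therefore lies in the relative interior of $K$ with probability at least $e^{-2r}$.

In that case $Vx=\sum_i\lambda_iv_i$ with every $\lambda_i>0$. Hence $\sum_iw_{li}x_i=\sum_i\lambda_iw_{li}>0$ for every $l$. ∎

**Proof of Theorem B.** The tilt of a fair sign by $t$ has mean $\tanh t$ and relative entropy
$$g(t)=t\tanh t-\log\cosh t=t^2\int_0^1\frac{s\,ds}{\cosh^2(st)}.$$
In particular $g(t)/t^2$ is decreasing. Put $a=\log(1/q)$.

For each $l$ there is a number $\tau_l\ge0$ such that the numbers $t_{li}=\tau_lw_{li}$ satisfy
$$\sum_iw_{li}\tanh t_{li}\ge b_l,\qquad\sum_ig(t_{li})\le a.$$
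If $b_l\le0$, take $\tau_l=0$. Otherwise, by lowering $b_l$ slightly without changing the election, we may assume $0<b_l<\sum_iw_{li}$. Choose $\tau_l$ to give equality in the first condition. The second condition is then Chernoff's bound $q\le e^{-\tau_lb_l}\prod_i\cosh t_{li}$.

Put $t_i=\max_lt_{li}$. Let $\gamma_l$ be the vector with coordinates $\sqrt{g(t_i)}\,t_{li}/t_i$, taken to be $0$ when $t_i=0$. These vectors span a space of dimension at most $r$, and $|\gamma_l|^2\le\sum_ig(t_{li})\le a$. Let $P$ be the orthogonal projection onto their span. If $l$ attains the maximum defining $t_i$, then the Cauchy–Schwarz inequality gives $g(t_i)=\gamma_{li}^2\le P_{ii}\,a$. Summing over $i$, we get $\sum_ig(t_i)\le ra$.

The mean $z$ of the tilt by the $t_i$ satisfies $\sum_iw_{li}z_i\ge b_l$ for all $l$. With $w_{li}=\langle u_l,v_i\rangle$ as before, the event $Vx\succeq Vz$ therefore implies a sweep. Now apply Lemma 2 with $\eta=1/2$, for which $\kappa\sqrt2<2.4$. ∎

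When the tallies form a symmetric matrix, the exponents are much smaller than the number of its entries.

**Theorem E.** *Let $B_1,\dots,B_m$ be real positive semidefinite $d\times d$ matrices, and let $\succeq$ be the semidefinite order.*

*(i) If $x_1,\dots,x_m$ are independent fair signs, then $\mathbb P\big(\sum_ix_iB_i\succeq0\big)\ge e^{-2d}$. No constant smaller than $2$ works for all $d$.*

*(ii) Theorem D holds for $Y=\sum_i\xi_iB_i$, with $K$ the semidefinite cone and with $d$ in place of $r$.*

**Proof.** In the three lemmas we may restrict to the range of $\sum_iB_i$, and so assume that this sum is positive definite. Let $\psi(Y)=\det Y$ for positive definite $Y$, and $\psi(Y)=0$ otherwise. This function is continuous and homogeneous of degree $d$. For positive definite $Y$ we have
$$\det(Y+tB_i)=\det Y\prod_j(1+t\lambda_j)\qquad\text{with all }\lambda_j\ge0.$$
So the first two derivatives of $\psi$ in the direction $B_i$ are nonnegative at $Y$. The proof of Lemma 1 now applies with $d$ in place of $r$. Lemma 2 follows as before, and the inequality in (i) follows as in Theorem A.

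For Lemma 3, take $\Lambda=32\log(d/\delta)$ and minimize
$$\sum_iG_i\big(\operatorname{tr}MB_iM^{\mathsf T}\big)-2\Lambda\log|\det M|.$$
Put $t_i=\operatorname{tr}MB_iM^{\mathsf T}$ and $\theta_i=MB_iM^{\mathsf T}/t_i$, so that $0\preceq\theta_i\preceq I$. Equation (4) becomes $\sum_ic_i\theta_i=\Lambda I$, and hence $\sum_ic_i=\Lambda d$. Step 2 is unchanged, with $M$ acting by $Y\mapsto MYM^{\mathsf T}$. It reduces the problem to showing that $2W\preceq\Lambda I$ with probability at least $1-\delta$.

By (6), applied to the eigenvalues of $\theta_i/2$, we have $\log\mathbb Ee^{\zeta_i\theta_i/2}\preceq c_i\theta_i/8$. The matrix Chernoff bound for independent summands [25, Theorem 3.6] gives
$$\mathbb P\big(\lambda_{\max}(W)\ge\Lambda/2\big)\le e^{-\Lambda/4}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\zeta_i\theta_i/2}\Big)\le de^{-\Lambda/8}\le\delta .$$
The proof of Theorem D now yields (ii).

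For the optimality in (i), take $B_i=a_ia_i^{\mathsf T}$ with independent standard Gaussian vectors $a_i$. For symmetric $S$ we have $\mathbb E(a_i^{\mathsf T}Sa_i)^2=2\operatorname{tr}S^2+(\operatorname{tr}S)^2$. By the central limit theorem, $m^{-1/2}\sum_ix_iB_i$ therefore converges in law to $G+\gamma I$. Here $G$ is a GOE matrix with off-diagonal variance $1$, and $\gamma$ is an independent standard normal variable.

Fix $0<b<2$. If $G+\gamma I\succeq0$, then either $\gamma\ge b\sqrt d$, or the spectrum of $G/\sqrt d$ lies in $[-b,\infty)$. The first event has probability at most $e^{-b^2d/2}$. For the second, we use the theorem of [2] that the empirical spectral law of $G/\sqrt d$ lies in a fixed closed set not containing the semicircle law with probability at most $e^{-cd^2}$, for some $c>0$ and all large $d$.

So for large $d$, and then large $m$, some choice of the $a_i$ gives $\mathbb P(\sum_ix_iB_i\succeq0)\le2e^{-b^2d/2}$. Since $b$ may be taken arbitrarily close to $2$, the constant is optimal. ∎

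## 3 Discussion

### 3.1 Random Voter Turnout

As in [7], the visits are independent. Beyond this, Theorem D asks nothing of the laws of the $\xi_i$, not even finite moments. A variable $\xi_i$ may therefore stand for the net vote of a household or a town whose members influence one another in any way, provided that they enter the tallies through the same vector $v_i$.

The Harris inequality extends to positively associated variables. We do not know whether Theorem D does. Independence is used in Lemmas 1–3 and in the conditioning that proves (7).

### 3.2 Electoral Systems

One special case of Theorem C is easy. Suppose that every tally is a nondecreasing function of the $x_i$, and that every rule is monotone in each tally separately. The Harris inequality, applied to the $r$ events that a tally is in its top $q/2r$ quantile, then gives the bound $(q/2r)^r$.

Condition (1) is weaker, because it is imposed voter by voter. To express weighted margins as nonnegative combinations of nondecreasing tallies, one needs as many tallies as the *nonnegative* rank of $(w_{li})$, and this is not bounded in terms of the rank. In the lake example, a nonnegative factorization with $j$ terms produces a polygon with at most $2^j$ vertices lying between an inscribed and a circumscribed polygon of a circle (see [27]). So $j$ tends to infinity as the voters and offices fill the shore.

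Neither part of (1) can be dropped. Without monotonicity, two elections with opposite weights cannot both be won outright. Without fractional votes, the single tally $\sum_i2^ix_i$ would record the whole turnout, and could decide $m$ independent elections.

Our bounds improve on $q^n$ when the elections are much more numerous than the tallies. They add nothing for a handful of first-past-the-post parliaments, in which every district supplies its own tally.

### 3.3 Single-Party Sweeps and Correlation Inequalities

Dubey and Sahi [7] generalize the Harris inequality by comparing schedules. Other refinements bound the covariance of two increasing events from below, from Talagrand [24] to the sharp inequalities of Chang, Liu and Liu [4, 5]. Sahi [23] has conjectured multilinear inequalities for $n$ functions. The closest result in spirit to ours is that of Gladkov [9], which does not deteriorate with the number of events, but requires their pairwise intersections to coincide. We know of no earlier bound for all increasing events of given probability that are determined by $r$ linear statistics.

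More is known for centered Gaussian variables. There, Barthe's reverse Brascamp–Lieb inequality [1], applied to half-Gaussians, gives $\mathbb P(Y\in K)\ge2^{-r}$. Related Gaussian probabilities are estimated by McCoy and Tropp [19] for cones, by Dembo and Mukherjee [6] for persistence, and by Mourtada [20] for small balls. These results reach elections only through a normal approximation, which can fail when weights are unequal or turnout is rare.

Several ingredients of our proofs are borrowed.

- The function $\Phi$ is the Koszul–Vinberg characteristic function of a cone [26]. Its differential properties, and their link with moments of log-concave laws, are familiar from the theory of barrier functions [21, 3].
- Bounding a Dirichlet form through convexity and Euler's identity is an idea of Kwapień, Latała and Oleszkiewicz [14], who used it for norms. Passing from such a bound to the size of a support is a Faber–Krahn argument, as in [8].
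- The minimization in Lemma 3 is an entropic variant of the change of position of Lewis [17]. Clipping coefficients and re-expanding the excess follows Lyubarskii and Vershynin [18].
- The estimate of $\sum_ig(t_i)$ in Theorem B is a total sensitivity bound in the sense of Langberg and Schulman [15].

### 3.4 The Best Constants

We have made no effort to optimize $C$. The examples in Theorem C show that the factor $\log r$ in the exponent is unavoidable for general rules, although Theorem B removes it for threshold rules with turnout probability $1/2$.

In Theorem E, commuting matrices give $2^{-d}$ by the Harris inequality. The passage to $e^{-2d}$ is thus the exact exponential price of noncommutativity.

We have not determined the best constant in Theorem A. With $r$ separate two-voter elections, an outright sweep has probability $4^{-r}$, so the best base lies between $e^{-2}$ and $1/4$. If ties count as wins, we expect the sharp bound to be $2^{-r}$, as in the Gaussian case, but we have no proof.
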